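# Sharp bounds on the number of matrix–vector products needed to find the eigenvectors in the voids of a Hermitian spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N\times N$ Hermitian matrices with $k$ prescribed eigenvalues, all other eigenvalues lying in finitely many bands. We ask how many matrix–vector products are needed, in exact arithmetic and in the worst case, to find the invariant subspace of the $k$ eigenvalues. We prove upper and lower bounds in terms of the Green function of the bands. The lower bound applies to every adaptive randomized method, provided that $k$ and the number of products are small fractions of $N$. If $N$ is polynomially large and the $k$ eigenvalues are not too close together, the single-vector Lanczos process is optimal up to an additive term, which is a logarithm divided by the slowest convergence rate. We also find the exact leading cost, in stated ranges of dimension and accuracy, for nearly degenerate clusters and for voids filled regularly at low density.

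## 1. Introduction

This paper determines the cost of computing the eigenvectors that lie in the voids of a spectrum. Johnson and Kennedy [11] estimated how fast one Krylov space converges to such eigenpairs. We ask how fast any method can converge, including block, restarted and filtered methods.

Let $E\subset[-1,1]$ be a union of $m$ disjoint closed intervals of positive length, the *bands*. The components of $[-1,1]\setminus E$ are the *voids*. Fix $\lambda_1,\dots,\lambda_k\in[-1,1]$, with repetitions allowed, at distance at least $d\in(0,1]$ from $E$. Let $\mathcal A_N$ be the set of complex Hermitian $N\times N$ matrices that have these $k$ eigenvalues and whose remaining eigenvalues lie in $E$. Write $Z$ for the invariant subspace of $\lambda_1,\dots,\lambda_k$.

A *method* multiplies $A$ by $q$ vectors and then returns a $k$-dimensional subspace $Y$. Each choice is an arbitrary measurable function of the earlier products and a random seed. The method may know $E$ and the $\lambda_j$. Given $0<\varepsilon\le\frac12$, it *succeeds* if the largest principal angle satisfies $\sin\angle(Y,Z)\le\varepsilon$. Let $q_*$ be the least $q\ge1$ for which some method succeeds with probability at least $\frac23$ on every $A\in\mathcal A_N$.

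Let $g(z,\lambda)$ and $g(z)$ be the Green functions of $\overline{\mathbb C}\setminus E$ with poles at $\lambda$ and at infinity. We shall show that $q_*$ is governed by
$$
n_*=\max_j\frac{\Gamma_j(L)}{g(\lambda_j)},\qquad
\Gamma_j(M)=\sum_{i=1}^k\min\{g(\lambda_j,\lambda_i),M\},\qquad
L=\log\frac{\sqrt N}{\varepsilon}.
$$
The term $i=j$ of $\Gamma_j(L)$ equals $L$, and represents the cost of amplifying one eigenvector out of a random vector. Each other eigenvalue adds the price of separating it from $\lambda_j$, up to the price $L$ of a second amplification. The error terms involve
$$
\ell=\log(4kL/d),\qquad \kappa_j=\#\{i: g(\lambda_j,\lambda_i)>L\}\ge1 .
$$
Throughout, $c$ and $C$ are positive constants that depend only on the length of the shortest band. Their values may change between occurrences.

**Theorem 1.**

(a) *We have*
$$
q_*\le\Big\lceil\max_j\frac{\Gamma_j(L)+C\kappa_j\ell}{g(\lambda_j)}\Big\rceil .
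$$
*This bound is attained in the Krylov space of one Gaussian vector. The space is that of $A$ itself if every $\kappa_j=1$, and that of a small random perturbation of $A$ otherwise.*

(b) *If $b=q_*+k\le cN$, then*
$$
q_*\ge\max_j\frac{\Gamma_j(L-C\ell)-C\,(1+b^{5/4}N^{-1/4})}{g(\lambda_j)} .
$$

**Corollary 2.** *If $N\ge(4kL/d)^C$, then*
$$
|q_*-n_*|\le C\,\frac{\ell}{L}\,n_* .
$$
*If in addition $|\lambda_i-\lambda_j|\ge(4kL/d)^C\varepsilon/\sqrt N$ for all $i\ne j$, then*
$$
|q_*-n_*|\le\frac{C\ell}{\min_j g(\lambda_j)},
$$
*and the unperturbed single-vector Lanczos process, followed by the extraction of §5.1, is optimal among all methods up to such an additive term.*

In §2 we describe where the problem arises and what was known. We collect estimates for Green functions in §3. In §4 we prove two deterministic bounds for the subspaces that a general method generates. The theorem and its corollary are proved in §5, and §6 evaluates $n_*$ in examples.

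## 2. Applications

The problem that motivated [11] comes from lattice QCD. Before a rational approximation to the sign function is applied to the Hermitian Dirac operator, one deflates all the eigenvectors in a sparsely populated void around zero. States in the band gap of a solid pose the same problem. Principal component analysis is the case of a single band with the wanted eigenvalues above it. In each case the whole subspace $Z$ is required.

The bounds of Kaniel, Paige and Saad (see [15]) multiply a Chebyshev polynomial by factors that vanish at the other isolated eigenvalues. In [11] this construction is applied to $(A-\Lambda)^2$, with the shift $\Lambda$ in a void. Potential theory gives the asymptotic behaviour of the Lanczos process when the number of steps is proportional to $N$ [12, 3]. Meyer, Musco and Musco [14] showed that one starting vector suffices for the $k$ leading eigenvectors, at a cost logarithmic in their mutual gaps. They also removed small gaps by a random perturbation. All of these results concern particular Krylov spaces.

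For arbitrary methods, Simchowitz, El Alaoui and Recht [17] proved a lower bound of order $k\log N/\sqrt{\rm gap}$ for principal components, using $k$ equal spikes. Braverman et al. [6] obtained bounds linear in $N$ for one extremal eigenvalue. Chewi et al. [7] showed that $q$ adaptive products can be simulated by a block Krylov space of width and depth about $q$. This simulation underlies the lower bounds of [2], and those of [9], which are sharp for linear systems to within a factor of about four.

The simulating space has dimension of order $q^2$, and once $q\ge k$ it amplifies all $k$ eigenvectors together. It therefore cannot detect the terms $i\ne j$ of $\Gamma_j$. Our main new step is a volume inequality (§4.2) that keeps the count $q$ exact. To our knowledge, Theorem 1(b) is the first lower bound for arbitrary methods that captures the dependence on the individual wanted eigenvalues with leading constant one.

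## 3. Basic Properties of Green Functions

We use standard potential theory [16]. Green functions are nonnegative and symmetric, and they extend continuously by zero to $E$. The function
$$
h(z,\lambda)=g(z,\lambda)+\log|z-\lambda|
$$
is symmetric, and is harmonic in $z\in\mathbb C\setminus E$.

Let $|z|\le2$, and let $\lambda\in[-2,2]$ satisfy $\operatorname{dist}(\lambda,E)\ge d/2$. Then
$$
g(z)\le C\operatorname{dist}(z,E)^{1/2},\qquad g(\lambda)\ge cd,\qquad \log(d/2)\le h(z,\lambda)\le C, \tag{1}
$$
$$
g(z,\lambda)\le Cd^{-2}\operatorname{dist}(z,E)^{1/2}\quad\text{if }\operatorname{dist}(z,E)\le d/4, \tag{2}
$$
$$
|\nabla g(z)|+|\nabla_z h(z,\lambda)|\le Cd^{-2}\quad\text{if }\operatorname{dist}(z,E)\ge d/4. \tag{3}
$$

To prove these, note that replacing $E$ by the band nearest to $z$ increases both Green functions. Let $\phi$ be the inverse Joukowski map from the complement of that band onto the unit disc. For the single band we have $g=-\log|\phi|$ and
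$$
e^{2g(z,\lambda)}=1+\frac{(1-|\phi(z)|^2)(1-|\phi(\lambda)|^2)}{|\phi(z)-\phi(\lambda)|^2}.
$$
On $|z|\le3$ we have $|\phi(z)|\ge c$, $1-|\phi(z)|\le C\operatorname{dist}(z,E)^{1/2}$ and $|\phi(z)-\phi(\lambda)|\ge c|z-\lambda|$. This gives (2) and the first part of (1).

Harnack's inequality and comparison with $[-1,1]$ give $g(\lambda)\ge\frac13g(\lambda+\mathrm id/4)\ge cd$. The function $h(\cdot,\lambda)-g$ is harmonic at infinity, and its boundary values lie between $\log(d/2)$ and $\log3$. This bounds $h$ on $|z|\le 3$. Finally, (3) is the interior gradient estimate for harmonic functions.

## 4. Subspace Bounds

### 4.1 Chains

Let $S$ be a subspace of dimension $b$. A *chain* of length $n$ for $A$ from $S$ is a sequence $0=V_0\subset V_1\subset\dots\subset V_n$, with $\dim V_i=i$, such that
$$
W_i=S+AV_i\ \text{ has dimension }b+i,\qquad V_{i+1}\subset W_i .
$$
Single-vector and block Lanczos processes generate chains. We shall see in §5.2 that every method can be assumed to do so. Write $V=V_n$ and $W=W_n$.

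Since $V_{i+1}\subset W_i$, induction gives $S+(A-z)V_i=W_i$ for every $z\in\mathbb C$. Counting dimensions, we obtain
$$
W=S\oplus(A-z)V. \tag{4}
$$
Let $\Pi_z:W\to S$ be the associated oblique projection. It satisfies $\Pi_zAv=z\Pi_zv$ for $v\in V$. When $b=1$ it maps $p(A)s$ to $p(z)s$, so it generalizes the evaluation of a polynomial.

### 4.2 A Volume Inequality

The next lemma says that if $\Pi_z$ is moderate near the bands, then a chain that captures $Z$ must be long. It plays the role of the Bernstein–Walsh inequality for a polynomial with prescribed zeros.

**Lemma 3.** *Let $A\in\mathcal A_N$, and take a chain of length $n\le b$, where $b\ge2$. Let $0<\eta\le1$ and $0<\gamma\le d^4/b^2$. Suppose that*

(i) *$\log\det(I+\eta^2\Pi_z^\dagger\Pi_z)\le B$ whenever $\operatorname{dist}(z,E)=\gamma$;*

(ii) *every unit vector of $Z$ is within $\xi=\eta\gamma/(100b)$ of $V$.*

*Then for every $j$,*
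$$
n\,g(\lambda_j)\ge\Gamma_j\Big(\log\frac d{4b\gamma}\Big)-\frac B2-C .
$$

*Proof.* Write $\operatorname{vol}M=\det(M^\dagger M)^{1/2}$. Let $Q$ and $\hat S$ have orthonormal columns spanning $V$ and $S$, and put
$$
M(z)=\begin{pmatrix}(A-z)Q&\hat S\\0&\eta I\end{pmatrix}.
$$
By (4), the top block row maps $\mathbb C^{n+b}$ bijectively onto $W$ for every $z$. Its determinant in an orthonormal basis of $W$ is a polynomial without zeros, so its volume is a constant $D>0$. Multiplying $M(z)$ by the inverse of this bijection gives
$$
\operatorname{vol}M(z)=D\det(I+\eta^2\Pi_z^\dagger\Pi_z)^{1/2}\ge D. \tag{5}
$$

Let $H=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Project an orthonormal eigenbasis of $Z$ onto $V$ and take the polar factor $Q_1$. By (ii), $Q_1$ is within $2\xi$ of the eigenbasis, so $k\le n$ and $\|AQ_1-Q_1H\|\le4\xi$. Choose $Q=(Q_1,Q_2)$, and let $\tilde M(z)$ be $M(z)$ with $AQ_1$ replaced by $Q_1H$.

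Suppose that $z$ is at distance at least $\gamma$ from the spectrum of $A$. If $\|M(z)(x,y)\|=1$, then $\|y\|\le1/\eta$ and $\gamma\|x\|\le1+\|y\|$. Thus the least singular value of $M(z)$ is at least $\eta\gamma/3$. Passing to $\tilde M$ changes each of the at most $2b$ singular values by a relative amount at most $0.12/b$. Therefore
$$
\tfrac12\operatorname{vol}M(z)\le\operatorname{vol}\tilde M(z)\le2\operatorname{vol}M(z). \tag{6}
$$

For $i\le k$, column $i$ of $\tilde M(z)$ is $\lambda_i-z$ times a constant vector. By the Cauchy–Binet formula,
$$
\operatorname{vol}\tilde M(z)=F(z)\prod_{i=1}^k|z-\lambda_i|,
$$
where $F^2$ is a sum of squared moduli of polynomials of degree at most $n-k$. Hence
$$
u(z)=\log\frac{F(z)}D-ng(z)+\sum_ih(z,\lambda_i)
=\log\frac{\operatorname{vol}\tilde M(z)}D-ng(z)+\sum_ig(z,\lambda_i)
$$
is subharmonic off $E$ and bounded above at infinity.

On the curve $\operatorname{dist}(z,E)=\gamma$, (2) gives $\sum_ig(z,\lambda_i)\le C$. With (i), (5) and (6), this shows that $u\le B/2+C$ on the curve. By the maximum principle the same bound holds outside it. At $z=\lambda_j+\mathrm i\gamma$, the lower bounds in (5) and (6) now give
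$$
ng(z)\ge\sum_ig(z,\lambda_i)-B/2-C .
$$

By (3), $ng(z)\le ng(\lambda_j)+C$. If $|\lambda_i-\lambda_j|\ge b\gamma$, then (3) gives $g(z,\lambda_i)\ge g(\lambda_j,\lambda_i)-C/b$. Otherwise $|z-\lambda_i|\le2b\gamma$, and (1) gives $g(z,\lambda_i)\ge\log(d/(4b\gamma))$. Summing over the $k\le b$ indices completes the proof. ∎

The small parameter $\eta$ is essential. A starting direction that has not been strongly amplified contributes almost nothing to (5). The lemma is therefore useful even when there are as many starting vectors as products.

### 4.3 Chains Within a Band

Consider a chain for a Hermitian matrix $X$. Let $F_i=W_i\ominus V_i$, and let $v\in F_i$ be a unit vector spanning $V_{i+1}\ominus V_i$. With $P$ denoting orthogonal projection, write
$$
Xv=P_{V_i}Xv+e+\beta w,\qquad e\in F_i,\quad w\perp W_i,\quad\|w\|=1,\quad\beta>0. \tag{7}
$$
Call the chain *$\delta$-regular* if $\|e\|\le\delta$ and $|\beta-1|\le\delta$ at every step.

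**Lemma 4.** *Let $b\ge2$, $\delta\le\frac12$ and $\tau=\delta+b^{-2}$. For a $\delta$-regular chain of length $n\le b$, and every $x\in\mathbb C$ within $C\tau$ of $[-2,2]$,*
$$
\log\det(I+b^{-4}\Pi_x\Pi_x^\dagger)\le C(1+b\sqrt\delta).
$$

*Proof.* Choose a real $x_0$ with $|x_0|\le2-\tau$ and $|x-x_0|\le C\tau$. Give $F_i\oplus F_i$ the Hilbert norm
$$
\|(f,f')\|_0^2=\|f\|^2+\|f'\|^2-x_0\operatorname{Re}f^\dagger f'.
$$
This is the classical conserved form of the Chebyshev recurrence. It lies between $\tau/2$ and $2$ times the squared Euclidean norm. Write $\Pi=\Pi_x$, and define
$$
\Psi_i:F_i\oplus F_i\to S,\qquad\Psi_i(f,f')=\Pi f-\Pi P_{V_i}Xf' .
$$

We have $F_{i+1}=(F_i\ominus v)\oplus w$. For $f'\in F_i\ominus v$, equation (7) gives
$$
\beta\,\Pi w=\Psi_i(xv-e,v),\qquad P_{V_{i+1}}Xw=\beta v,\qquad P_{V_{i+1}}Xf'=P_{V_i}Xf'+(e^\dagger f')v .
$$
Hence $\Psi_{i+1}=\Psi_iT$, where for $f,f'\in F_i\ominus v$ and scalars $a,a'$,
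$$
T(f+aw,\,f'+a'w)=\Big(f+\frac a\beta(xv-e)-a'\beta v-(e^\dagger f')v,\ \ f'+\frac a\beta v\Big).
$$

Setting $e=0$, $\beta=1$ and $x=x_0$ gives a map $T_0$. It fixes $f$ and $f'$ and sends $(a,a')$ to $(x_0a-a',a)$, so it is unitary for $\|\cdot\|_0$. The difference $T-T_0$ depends only on $a$, $a'$ and $e^\dagger f'$, so it has rank at most three. Its Euclidean norm is at most $C\tau$, so its norm for $\|\cdot\|_0$ is at most $C\sqrt\tau$. Taking adjoints for $\|\cdot\|_0$, we conclude that
$$
TT^\dagger\le I+K,\qquad K\ge0,\qquad\det(I+K)\le e^{C\sqrt\tau}.
$$
For any positive definite $M$ and any $\Psi$ we have $\Psi^\dagger(M+\Psi\Psi^\dagger)^{-1}\Psi\le I$. It follows that
$$
\det(M+\Psi TT^\dagger\Psi^\dagger)\le\det(M+\Psi\Psi^\dagger)\det(I+K). \tag{8}
$$

Put $R_i=\Psi_i\Psi_i^\dagger$ and
$$
D_i=\det\!\big(I+b^{-4}[R_0+\dots+R_{i-1}+(n+1-i)R_i]\big).
$$
By (8), $D_{i+1}\le e^{C\sqrt\tau}D_i$. Also $R_0\le(2/\tau)I\le2b^2I$, so $D_0\le e^4$.

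The map $f\mapsto(f,0)$ is isometric, so $\Pi P_{F_i}\Pi^\dagger\le R_i$. The space $W$ is the orthogonal sum of $F_n$ and one line from each $F_i$ with $i<n$. Thus $\Pi\Pi^\dagger\le\sum_{i\le n}R_i$, and the required determinant is at most $D_n\le e^{4+Cb\sqrt\tau}$. ∎

## 5. Bounds on the Number of Products

A *GUE matrix* of order $p$ will mean a Hermitian matrix with density proportional to $\exp(-\frac p2\operatorname{tr}X^2)$. Its entries have variance $1/p$.

### 5.1 Bounds for the Lanczos Process

We construct polynomials by discretizing a potential. This is a standard device; see [4] for a refined version applied to conjugate gradients.

**Lemma 5.** *Let $\mu_1,\dots,\mu_k\in[-\frac32,\frac32]$ be at distance at least $d/2$ from $E$ and at least $e^{-M}$ from each other, where $M\ge0$. Let $n\ge1$ and $b=n+k$. Suppose that, for a sufficiently large $C$ and every $j$,*
$$
ng(\mu_j)\ge\sum_{i\ne j}g(\mu_j,\mu_i)+M+C\log(b/d). \tag{9}
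$$
*Then there are polynomials $p_j$ of degree less than $n$ such that $p_j(\mu_i)=\delta_{ij}$, and $|p_j(x)|\le e^{-M}$ for all real $x$ within $\gamma=d/(8b^2)$ of $E$.*

*Proof.* Let $U=ng-\sum_ig(\cdot,\mu_i)$. Consider the circle of radius $e^{-M}d^2/(4b)$ about $\mu_j$. By (3), the function $ng-\sum_{i\ne j}g(\cdot,\mu_i)$ differs there by at most $C$ from its value at the centre. By (1), $g(\cdot,\mu_j)\le M+C\log(b/d)$ there. So (9) makes $U$ positive on all these circles.

Since $U=0$ on $E$, the minimum principle gives $U\ge0$ outside the circles. Consequently $U$ is subharmonic across $E$, and hence on all of $\mathbb C$. Its Riesz representation is
$$
U(z)=a+\sum_i\log|z-\mu_i|+\int\log|z-t|\,d\nu(t),
$$
where $\nu$ is a positive measure on $E$ of mass $n-k$.

Choose quantiles $t_1,\dots,t_{n-k}\in E$ whose counting function differs from the distribution function of $\nu$ by at most one. Set
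$$
p(z)=e^a\prod_i(z-\mu_i)\prod_l(z-t_l).
$$
Integrating by parts against $t\mapsto\log\max\{|z-t|,\operatorname{dist}(z,E)\}$ gives
$$
\big|\log|p(z)|-U(z)\big|\le2\log\frac3{\operatorname{dist}(z,E)}\qquad(|z|\le2).
$$

The zeros of $p$ are real. For real $x$ within $\gamma$ of $E$, (1) therefore gives
$$
|p(x)|\le|p(x+\mathrm i\gamma)|\le9\gamma^{-2}e^{ng(x+\mathrm i\gamma)}\le C\gamma^{-2}.
$$
Letting $z\to\mu_j$ gives
$$
\log|p'(\mu_j)|\ge ng(\mu_j)-\sum_{i\ne j}g(\mu_j,\mu_i)-C-2\log(6/d).
$$
By (9), the polynomials $p_j(z)=p(z)/((z-\mu_j)p'(\mu_j))$ have the stated properties. ∎

*Proof of Theorem 1(a).* We show that $n$ products suffice whenever, with $b=n+k$,
$$
ng(\lambda_j)\ge\Gamma_j(L)+C\kappa_j\log(b/d)\quad\text{for all }j. \tag{10}
$$
Let $n$ be the bound in Theorem 1(a), with constant $C'$. Since $g(\lambda_j)\ge cd$, we have $\log(b/d)\le C\ell+\log(1+C')$. So (10) holds when $C'$ is large.

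Take $M=L+C_1\log(b/d)$ with $C_1$ large. If every $\kappa_j=1$, put $\tilde A=A$ and $\mu_j=\lambda_j$. By (1) these points are at least $\frac d2e^{-L}$ apart, and (10) implies (9).

Otherwise use the perturbation $\tilde A$ of the Appendix. Its products cost one product with $A$ each. With probability at least $0.9$ it lies within $\gamma$ of $A$, its $k$ isolated eigenvalues $\mu_j$ satisfy the hypotheses of Lemma 5, and their invariant subspace $\tilde Z$ satisfies $\sin\angle(\tilde Z,Z)\le\varepsilon/2$.

Let $z_j$ be unit eigenvectors of $\tilde A$ for the $\mu_j$, and let $v$ be a standard complex Gaussian vector. With probability at least $0.9$, we have $\|v\|^2\le20N$ and $|z_j^\dagger v|^2\ge1/(20k)$ for all $j$. The vector $p_j(\tilde A)v/(z_j^\dagger v)$ lies in $\mathcal K=\operatorname{span}(v,\dots,\tilde A^{n-1}v)$. Hence
$$
\operatorname{dist}(z_j,\mathcal K)\le20\sqrt{kN}\,e^{-M}\le c\,\varepsilon d/\sqrt k, \tag{11}
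$$
where $c$ can be made as small as we wish by increasing $C_1$.

To extract $Y$ we use the shifted and squared matrix of [11]. For each void, let $\Lambda$ be its midpoint, or $\pm1$ if the void contains $\pm1$. If the void holds $k'$ wanted eigenvalues, they become the $k'$ lowest eigenvalues of $A'=(\tilde A-\Lambda)^2$, separated from the others by at least $d^2/2$. Let $Z'$ be their invariant subspace. Every $k'$-dimensional space $Y'$ satisfies
$$
\tfrac12d^2\|(I-P_{Y'})P_{Z'}\|_F^2\le\operatorname{tr}(P_{Y'}A')-\operatorname{tr}(P_{Z'}A')\le9\|(I-P_{Y'})P_{Z'}\|_F^2 .
$$
The $k'$ lowest Ritz vectors of $A'$ in $\mathcal K$ span a minimizer of the trace over $Y'\subset\mathcal K$. They can be computed from the $n$ products, which determine $\tilde A$ on $\mathcal K$.

Compare this minimizer with $P_{\mathcal K}Z'$, and let $Y$ be the sum of the minimizers over the voids. By (11), $\sum_j\operatorname{dist}(z_j,Y)^2\le\varepsilon^2/4$. Thus $\dim Y=k$ and $\sin\angle(Y,Z)\le\varepsilon$. ∎

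### 5.2 Bounds for Arbitrary Methods

*Proof of Theorem 1(b).* Take a successful method with $q=q_*$ products, whose queries we may assume are linearly independent. Put $b=q+k$ and $\mathcal E=1+b^{5/4}N^{-1/4}$. By part (a), $\log(b/d)\le C\ell$.

*The random matrix.* Let $\delta=C_2\sqrt{b/N}$ with $C_2$ large. The assumption $b\le cN$ ensures that $\delta\le\frac12$. Write band $a$ as $[c_a-r_a,c_a+r_a]$. Take independent GUE matrices $X_a$ whose orders $N_a$ are as equal as possible and sum to $N-k$. With $H=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$, put
$$
A_0=H\oplus\bigoplus_{a=1}^m\Big(c_a+\frac{r_a}{2+\delta}X_a\Big),\qquad A=U^\dagger A_0U,
$$
where $U$ is an independent Haar unitary. The bound
$$
\Pr(\|X_a\|>2+\delta)\le Ce^{-cN_a\delta^{3/2}}
$$
of [13] shows that $A_0\in\mathcal A_N$ with probability at least $0.99$. We work in the coordinates of $A_0$, so that $Z$ is the first summand. Let $P_a$ be the projection onto the summand of band $a$.

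*The method generates a chain.* We reveal $U$ gradually, as in [7]. Given its restriction to the span of the vectors that the method has seen, $U$ is a uniformly distributed isometry between the two orthogonal complements.

Let $G$ be an $N\times b$ standard complex Gaussian matrix independent of $A_0$. When a query contains a new direction, we may take its image under $U$ to be the normalized projection of an unused column of $G$ onto the complement. When a product contains a new direction, we generate its image under $U^\dagger$ in the same way from independent auxiliary randomness. We treat a basis of the output like $k$ further queries, without multiplying by $A$.

This construction preserves the joint law of the run. Let $S$ be the range of $G$, let $V_i$ be the span of the images of the first $i$ queries, and let $W_i=S+A_0V_i$. Writing $Y$ for the image of the output, we have
$$
V_{i+1}\subset W_i,\qquad Y\subset W_q.
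$$
Let $\mathcal F_i$ be generated by $G$, the seed, the auxiliary randomness and the first $i$ products with $A_0$. Then $V_{i+1}$ is $\mathcal F_i$-measurable and $Y$ is $\mathcal F_q$-measurable. Below we prolong the sequence to length at most $b$ by an $\mathcal F_q$-measurable rule. The next step covers the prolonged sequence as well.

*The chain is regular in each band.* Given $\mathcal F_i$, the compression of $X_a$ to $(P_aV_i)^\perp$ is a centred Gaussian Hermitian matrix with independent entries of variance $1/N_a$, independently for different $a$. This follows by induction from unitary invariance, since each product reveals one new column; the observation is used in [17].

Suppose that $P_a$ is injective on $W_i$, as it almost surely is for $i=0$. Then $P_aV_{i+1}$ has dimension $i+1$. In (7) for $X_a$, the vectors $e$ and $\beta w$ consist of $b$ and $N_a-b-i$ independent Gaussian coordinates of variance $1/N_a$. In particular $\beta>0$ almost surely, so $P_a$ is injective on $W_{i+1}$.

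Thus $(V_i)$ is a chain for $A_0$, and $(P_aV_i)$ is a chain for $X_a$ from $P_aS$. By Gaussian concentration, the band chains are all $\delta$-regular except with probability at most $Cmb\,e^{-cC_2^2b}\le0.01$.

The standard bounds on Gaussian singular values [8] also give, with probability at least $0.99$,
$$
\|G\|\le C\sqrt N,\qquad\|P_ZG\|\le C\sqrt b,\qquad\sigma_{\min}(P_aG)\ge c\sqrt N\ \text{ for all }a. \tag{12}
$$
With positive probability all these events occur and the method succeeds. We consider such an outcome.

*Rescaling.* Multiply the $Z$-component of every vector by $\sqrt{N/b}$, keeping the names $S,V_i,W_i,Y$. This map commutes with $A_0$. It therefore takes the chain to a chain, and it leaves the band chains unchanged. Success now implies that
$$
Y=\{\zeta+O\zeta:\zeta\in Z\},\qquad O:Z\to Z^\perp,\qquad\|O\|\le\varepsilon_1=2\sqrt b\,e^{-L}.
$$

By (12), every $s$ in the rescaled $S$ satisfies $\|s\|\le C\|P_as\|$. Let $\Pi_z^a$ be the projection of §4.1 for summand $a$ of $A_0$. Since $P_a\Pi_z=\Pi^a_zP_a$, we have
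$$
\|\Pi_zy\|\le C\|\Pi_z^aP_ay\|\qquad(y\in W). \tag{13}
$$
If $z$ is within $b^{-2}$ of band $a$, Lemma 4 applies after an affine change of variable and gives
$$
\log\det\big(I+b^{-4}\Pi_z^{a\dagger}\Pi_z^a\big)\le C\mathcal E. \tag{14}
$$
So hypothesis (i) of Lemma 3 holds with $\eta=cb^{-2}$ and $B=C\mathcal E$, for every $\gamma\le b^{-2}$.

*Moving the output into $V$.* Hypothesis (ii) concerns $V$, whereas we know only that $Y\subset W_q$. Put $z_0=c_1+\mathrm ib^{-2}$. By (14) for the chain of length $q$, at most $C\mathcal E$ singular values of $\Pi^1_{z_0}$ exceed $b^2$. Let $Z_1$ consist of those $\zeta\in Z$ for which $P_1O\zeta$ is orthogonal to the corresponding right singular vectors. Its codimension in $Z$ is at most $C\mathcal E$.

For $\zeta\in Z_1$ and $y=\zeta+O\zeta$, (13) gives $\|\Pi_{z_0}y\|\le Cb^2\varepsilon_1\|\zeta\|$. By (4), the vector
$$
(A_0-z_0)^{-1}(y-\Pi_{z_0}y)
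$$
belongs to $V_q$. It differs by at most $Cb^4\varepsilon_1\|\zeta\|$ from $(H-z_0)^{-1}\zeta$, whose norm is at least $\|\zeta\|/3$.

Now prolong the chain by the vectors $\zeta+O\zeta\in W_q$, with $\zeta$ running over a basis of $Z\ominus(H-z_0)^{-1}Z_1$ and dependent vectors omitted. This rule is $\mathcal F_q$-measurable; on outcomes where it is undefined we do not prolong. The new length satisfies
$$
n\le q+\min\{k,C\mathcal E\}\le b,
$$
and every unit vector of $Z$ is within $Cb^4\varepsilon_1$ of $V_n$.

*Conclusion.* Hypothesis (ii) now holds with $\gamma=Cb^8e^{-L}$. If $\gamma>d^4/b^2$, then $L\le C\ell$ and the asserted bound is trivial. Otherwise Lemma 3 gives
$$
ng(\lambda_j)\ge\Gamma_j(L-C\ell)-C\mathcal E.
$$
Since $n\le q+C\mathcal E$ and $g(\lambda_j)\le C$, the theorem follows. ∎

*Proof of Corollary 2.* Part (a) gives $b\le e^{C\ell}$. The assumption on $N$ therefore implies $b\le cN$ and $b^5\le N$.

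The function $\Gamma_j$ is concave, with $\Gamma_j(0)=0$ and $\Gamma_j(L)\ge\kappa_jL\ge L$. Hence $\kappa_j\ell\le(\ell/L)\Gamma_j(L)$, and
$$
\Gamma_j(L-C\ell)\ge(1-C\ell/L)\,\Gamma_j(L)\qquad\text{when }L\ge C\ell .
$$
When $L<C\ell$ the claimed lower bound is trivial. Rounding is absorbed because $g(\lambda_j)\le C$. This proves the first assertion.

Under the separation assumption, (1) gives $g(\lambda_j,\lambda_i)\le L-C\ell$ for $i\ne j$. Then $\kappa_j=1$ and $\Gamma_j(L-C\ell)=\Gamma_j(L)-C\ell$, which proves the second assertion. ∎

### 5.3 Discussion

Under the hypotheses of the second part of Corollary 2, no choice of block size, filter or restart can save more than the additive term. This remains true for a method that is told the wanted eigenvalues exactly. The hard matrices have no hidden multiplicities, as their band eigenvalues are almost surely simple. The error $b^{5/4}N^{-1/4}$ is $o(b)$ whenever $b=o(N)$, so Theorem 1(b) remains informative well outside the range of the corollary.

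The bounds count products in exact arithmetic, and ignore storage and orthogonalization. They are worst-case over the eigenvalues inside the bands, and they concern the whole subspace $Z$. We do not claim that the same cost is necessary for the eigenvalues alone, or for a single eigenvector among the $k$.

## 6. Examples

In this section $E$ is fixed, and implied constants may depend on all the fixed data.

### 6.1 Nearly Degenerate Eigenvalues

Fix $k$, an exponent $\alpha>0$, and an interior point $\lambda$ of a void. Put $\lambda_j=\lambda+je^{-\alpha L}$, and let $L\to\infty$ with $N\ge L^C$. Then $g(\lambda_j,\lambda_i)=\alpha L+O(1)$ for $i\ne j$, so Corollary 2 gives
$$
q_*=\big(1+(k-1)\min\{\alpha,1\}\big)\frac{L}{g(\lambda)}+O(\log L).
$$
The distance from the cluster to the bands stays bounded below for every $\alpha$. Nevertheless the cost rises from that of one eigenvector to that of $k$ separate eigenvectors as the cluster tightens. The Lanczos process is known to stall on nearly degenerate pairs [11]. The formula shows that, for the whole subspace, no method avoids this delay. To leading order, splittings below $\varepsilon/\sqrt N$ cost the same as exact degeneracy.

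For two equal bands, $E=[-1,-\Delta]\cup[\Delta,1]$, the substitution $z\mapsto z^2$ gives
$$
g(\lambda)=\tanh^{-1}\sqrt{\frac{\Delta^2-\lambda^2}{1-\lambda^2}} .
$$
This is the Chebyshev rate, per product, for the squared matrix. Taking $k=1$, we see that shifting and squaring gives the optimal rate among all methods for one eigenvalue between equal bands.

### 6.2 Voids of Low Density

Let $d\omega=dt/(\pi\sqrt{1-t^2})$. Fix a nonzero measure $\sigma$ on the voids that has bounded density with respect to $\omega$. For a parameter $r\to\infty$, take eigenvalues in $\operatorname{supp}\sigma$, at distance at least $1/r$ from $E$, such that every interval $I$ contains $r\sigma(I)+O(1)$ of them.

**Corollary 6.** *If $r=o(N)$ and $C\log r\le L=o(\sqrt r)$, then*
$$
\frac{q_*}r\longrightarrow\sup_{x\in\operatorname{supp}\sigma\setminus E}\ \frac1{g(x)}\int g(x,t)\,d\sigma(t).
$$
*The limit equals one when $\sigma$ is the restriction of $\omega$ to the voids.*

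*Proof.* The difference between $g$ and the Green function of the complement of $[-1,1]$ vanishes on $E$ and is bounded at infinity. Off $E$ it is superharmonic, with Riesz measure $\omega$. It is therefore the Green potential of $\omega$, so
$$
\int g(x,t)\,d\omega(t)=g(x)\qquad(x\in[-1,1]\setminus E).
$$
This shows that the supremum is finite, and proves the last assertion.

The Green function has $m-1$ critical points. Thus $t\mapsto\min\{g(\lambda_j,t),M\}$ has total variation $O(M)$ on $[-1,1]$. By (1), the set where $g(\lambda_j,t)>s$ lies within $O(e^{-s})$ of $\lambda_j$, and so has $\sigma$-measure $O(e^{-s/2})$. Integration by parts now gives, for $M\ge1$,
$$
\Gamma_j(M)=r\int g(\lambda_j,t)\,d\sigma(t)+O(M+re^{-M/2}).
$$
The same estimate of the level set gives $\kappa_j=O(1)$.

Take $d=1/r$, so that $\ell\le3\log r+O(1)$. The function $g$ vanishes like a square root at the band edges, so $1/g(\lambda_j)=O(\sqrt r)$. Theorem 1(a) gives the upper bound with error $O(L\sqrt r)=o(r)$.

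In particular $b=O(r)=o(N)$. For the lower bound, fix $x\in\operatorname{supp}\sigma\setminus E$ and choose eigenvalues $\lambda_j\to x$. Apply Theorem 1(b) at these eigenvalues. Since $L-C\ell\to\infty$, all the errors are $o(r)$. ∎

When $\sigma=\omega$ on the voids, the local density of eigenvalues is $\rho(x)=r/(\pi\sqrt{1-x^2})$. The cost is then
$$
q_*=(1+o(1))\,\pi\rho(x)\sqrt{1-x^2}.
$$
In the range of Corollary 6, this leading term is independent of the dimension, the accuracy, and the number and widths of the voids. If $\sigma\le\omega$, the cost is at most $(1+o(1))r$.

## Appendix. Splitting Close Eigenvalues

The idea of a random perturbation comes from [14]. We must also check that it does not draw separated eigenvalues together. We use the following estimate of Aizenman et al. [1]: if $X$ is a GUE matrix of order $k$, $B$ is a fixed Hermitian matrix and $I$ is an interval, then $B+X$ has at least two eigenvalues in $I$ with probability at most $(Ck|I|)^2$.

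Let $\tilde A=A+sX$, where $X$ is a GUE matrix of order $N$ and $s=c\varepsilon d^2/b^3$ with $c$ small. Put $\delta_0=s/\sqrt N$. With probability at least $0.99$ we have $\|X\|\le C$. On this event $\|sX\|\le d^2/(8b^2)$, and the $\sin\Theta$ theorem [10, 5] gives $\sin\angle(\tilde Z,Z)\le Cs/d\le\varepsilon/2$.

Use blocks for $Z\oplus Z^\perp$, and order the $\lambda_i$ increasingly. For real $t$ at distance at least $d/2$ from $E$, the Schur complement of $\tilde A-t$ is
$$
F(t)=H+sX_{11}-t-s^2X_{12}R(t)X_{21},\qquad R(t)=(\tilde A_{22}-t)^{-1}.
$$
Its ordered eigenvalues $f_i(t)$ are within $Cs$ of $\lambda_i-t$, and decrease with slopes between $-1-1/(2b)$ and $-1$. Their zeros $\mu_i$ are the $k$ isolated eigenvalues of $\tilde A$.

Let $t_j$ be the solution near $\lambda_j$ of $t+s^2N^{-1}\operatorname{tr}R(t)=\lambda_j$. It depends only on $X_{22}$. Given $X_{22}$ with $\|X_{22}\|\le C$, the matrix $F(t_j)$ has mean $H-\lambda_j$. Each of its entries has variance
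$$
\delta_0^2+s^4\|R(t_j)\|_F^2/N^2\le2\delta_0^2.
$$
By Markov's inequality, with probability at least $0.99$,
$$
\|F(t_j)-(H-\lambda_j)\|\le\delta_1=Ck^2\delta_0\quad\text{for all }j .
$$

Weyl's inequality and the slope bounds give $|\mu_j-t_j|\le\delta_1$. For $\lambda_i$ and $\lambda_j$ in the same void they also give
$$
|\mu_i-\mu_j|\ge\Big(1-\frac1{2b}\Big)|\lambda_i-\lambda_j|-2\delta_1 .
$$
If $g(\lambda_j,\lambda_i)\le L$, then (1) gives $|\lambda_i-\lambda_j|\ge\frac d2e^{-L}\ge4b\delta_1$. Hence
$$
|\mu_i-\mu_j|\ge(1-1/b)|\lambda_i-\lambda_j|\qquad\text{when }g(\lambda_j,\lambda_i)\le L. \tag{15}
$$
For eigenvalues in different voids, (15) follows directly from the bound on $\|sX\|$.

Next let $\delta_2=c\delta_0/k^4$, and place a grid of spacing $\delta_2$ in each interval $[t_j-\delta_1,t_j+\delta_1]$. If two of the $\mu_i$ are within $\delta_2$ of each other, then $F(t)$ has two eigenvalues in $[-4\delta_2,4\delta_2]$ at some grid point. Given $X_{12}$ and $X_{22}$, the matrix $F(t)$ is a fixed matrix plus $\delta_0\sqrt k$ times a GUE matrix of order $k$. The probability that this happens at any grid point is therefore at most
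$$
C\,\frac{k\delta_1}{\delta_2}\cdot\frac{k\delta_2^2}{\delta_0^2}\le0.01 .
$$

Outside the exceptional events, the $\mu_i$ are thus at least $\delta_2\ge e^{-L}(d/b)^C$ apart. This is the separation required in Lemma 5 when $C_1$ is large. By (1), it also gives $g(\mu_j,\mu_i)\le L+C\log(b/d)$ for all $i\ne j$.

Finally, (3) gives $n|g(\mu_j)-g(\lambda_j)|\le C$. Together with (15), it gives $g(\mu_j,\mu_i)\le g(\lambda_j,\lambda_i)+C/b$ whenever $g(\lambda_j,\lambda_i)\le L$. Therefore
$$
L+\sum_{i\ne j}g(\mu_j,\mu_i)\le\Gamma_j(L)+C\kappa_j\log(b/d),
$$
and (10) implies (9). ∎
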